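# NON-UNIQUENESS AND UNDECIDABILITY FOR PIECEWISE AFFINE CONTROL PROBLEMS ON STRATIFIED DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan and Hong characterized the value function of a stratified control problem as the only solution of a Hamilton-Jacobi equation, within a class of functions that are Hölder continuous of exponent 1/2. We keep their structural hypotheses and ask whether continuity is enough when the strata are polyhedral. If the dynamics is independent of the state on each stratum, comparison holds for all bounded continuous lower solutions. This breaks down for affine dynamics. We construct a piecewise affine minimum time problem in $\mathbb R^{10}$ whose value function is continuous, but whose equation has a continuum of bounded continuous solutions. From an open set of initial points, the target can be reached only by changing stratum uncountably many times. For piecewise affine problems with rational coefficients in $\mathbb R^{18}$, we prove that uniqueness is undecidable, and in fact $\Pi^1_1$-hard.

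## 1. Introduction.

Uniqueness theorems for Hamilton-Jacobi (H-J) equations usually ask for regularity of the coefficients, and only for continuity of the solutions [3]. For the stratified control problems of Bressan and Hong [10], regularity is asked of the solutions as well. This is hard to verify in advance, and one may hope that it is superfluous when the data are simple enough. Here we show that, on polyhedral strata, it is superfluous for dynamics of degree zero in the state, but not for dynamics of degree one.

A stratification is a partition
$$\mathbb R^N=\mathcal M_1\cup\dots\cup\mathcal M_M$$
into embedded submanifolds, such that the closure of each stratum is a union of strata. We write $i(z)$ for the index of the stratum containing $z$. The data are subject to the following hypothesis.

**(H1)** Each $\mathcal M_i$ carries a nonempty compact control set $A_i$, a tangent field $f_i(z,\alpha)$ and a cost $\ell_i(z,\alpha)\ge0$. Both maps are continuous on $\mathcal M_i\times A_i$, and Lipschitz continuous in $z$ uniformly in $\alpha$.

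A *trajectory* is an absolutely continuous solution of $\dot z=f_{i(z)}(z,\alpha)$, with a measurable control $\alpha(t)\in A_{i(z(t))}$. A time near which $i(z(\cdot))$ is not constant is a *switching time*. For $\beta>0$, the value function is
$$V(\bar z)\doteq\inf\Big\{\int_0^\infty e^{-\beta t}\ell_{i(z(t))}(z(t),\alpha(t))\,dt\ ;\ z(0)=\bar z\Big\}.$$

We call a stratification *polyhedral* if each stratum is a relatively open subset of an affine subspace and a finite Boolean combination of half spaces. If moreover every $f_i(\cdot,\alpha)$ is affine, the system is *piecewise affine*.

**Example 1 (Minimum time).** Let the origin be a stratum. Take $\beta=1$, with cost $0$ at the origin and $1$ elsewhere. Then $V=1-e^{-T}$, where $T$ is the minimum time needed to reach the origin. All our counterexamples are of this form.

**The velocity sets.** With $i=i(z)$, put
$$F(z)\doteq f_i(z,A_i),\qquad \widehat F(z)\doteq\{(f_i(z,\alpha),\eta)\ ;\ \alpha\in A_i,\ \eta\ge\ell_i(z,\alpha)\},$$
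$$G(z)\doteq\bigcap_{\varepsilon>0}\overline{\rm co}\bigcup_{|z'-z|<\varepsilon}\widehat F(z').$$
The second structural hypothesis of [10] reads as follows.

**(H2)** If $(q,\eta)\in G(z)$ and $q$ is tangent to $\mathcal M_{i(z)}$, then $(q,\eta)\in\widehat F(z)$.

**The Hamilton-Jacobi equation.** A continuous function $u$ is an *upper solution* if, whenever $\varphi\in\mathcal C^1$ and $u-\varphi$ has a local minimum at $z$,
$$\beta u(z)+\sup_{(q,\eta)\in G(z)}\{-q\cdot D\varphi(z)-\eta\}\ge0. \tag{1}$$
It is a *lower solution* if, whenever the restriction of $u-\varphi$ to $\mathcal M_{i(z)}$ has a local maximum at $z$,
$$\beta u(z)+\sup_{(q,\eta)\in \widehat F(z)}\{-q\cdot D\varphi(z)-\eta\}\le0. \tag{2}$$
A *solution* is a continuous function with both properties. In [10, (26)] the second supremum is printed over $G(z)$. Since the normal derivative of $\varphi$ is arbitrary, it must be restricted to tangent velocities. This is done in the proof of [10, Proposition 1] and in [5].

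We use two results of [10], valid under (H1), (H2).

- Locally uniform limits of trajectories are trajectories, and an optimal trajectory exists whenever $V(\bar z)<\infty$ (Theorem 1 there, and its proof).
- Every non-negative upper solution satisfies $u\ge V$ (Theorem 2 there).

The opposite inequality, for lower solutions, is stated in [10, Theorem 3] under a growth condition and a regularity hypothesis (H3). The latter asks that $u$ be Hölder continuous of exponent 1/2, and locally Lipschitz on each stratum outside countably many submanifolds of smaller dimension.

Later work has largely replaced (H3) by controllability. Barles, Briani and Chasseigne [4] and Barles and Chasseigne [5, 6] prove comparison when the system can be steered in all directions normal to the strata. Controllability assumptions at the interfaces also appear in [12, 13]. Barnard and Wolenski [7] study invariance without controllability, and give trajectories with very complicated switching sets. To our knowledge, no failure of uniqueness for (1)-(2) has been published for piecewise affine data.

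Our construction uses two earlier ideas. The first is that a flow can be delayed according to a measure on a Cantor set of rest points. This is due to Beck [8], and Crandall and Lions [11] used it to show non-uniqueness for a transport equation with a continuous, non-Lipschitz coefficient. The second is that piecewise affine maps and piecewise constant flows can simulate machines [2, 14], and that a shrinking cone lets a machine take infinitely many steps in finite time [1, 9].

In [8, 11] the Cantor set is written into the coefficient. Here the system has to compute it. This computation must be compatible with (H2), must depend continuously on the initial state, and must be one that the controller cannot falsify.

Section 2 removes (H3) for piecewise constant dynamics. In Section 3 we associate a piecewise affine system to suitable compact sets $E\subset\mathbb R$. Section 4 shows that its H-J equation has only one bounded non-negative solution precisely when $E$ is countable. The two main results, non-uniqueness in $\mathbb R^{10}$ and undecidability in $\mathbb R^{18}$, follow in Section 5.

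## 2. Piecewise constant dynamics.

We write $D^+$ for the upper right Dini derivative. Recall that all but countably many points of any set $J\subset\mathbb R$ are limits from the right of other points of $J$.

**Lemma 1.** *Let $\psi$ be continuous on a compact interval. If $D^+\psi\ge0$ a.e., and $D^+\psi>-\infty$ outside a countable set, then $\psi$ is nondecreasing.*

*Proof.* If $D^+\psi\ge0$ outside a countable set, this is classical [17, Chapter VI]. In general, take a continuous nondecreasing $\chi$ with derivative $+\infty$ on the exceptional null set. Apply the classical case to $\psi+\varepsilon\chi$ and let $\varepsilon\to0$. □

Given a lower solution $u$ and a trajectory, set
$$\psi(t)\doteq e^{-\beta t}u(z(t))+\int_0^te^{-\beta s}\ell_{i(z(s))}(z(s),\alpha(s))\,ds. \tag{3}$$
While the trajectory stays in one stratum, $\psi$ is nondecreasing. This is the local sub-optimality principle for continuous subsolutions of a Lipschitz control problem [3, Section III.2]. By Lemma 1, it follows that $\psi$ is nondecreasing along every trajectory with countably many switching times.

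The next proof is that of [10, Theorem 3], in a case where the approximating trajectories need no jumps.

**Theorem 1.** *Let the stratification be polyhedral, let (H1), (H2) hold, and let each $f_i$ be independent of $z$. Then every bounded lower solution satisfies $u\le V$. Consequently, every bounded non-negative solution equals $V$.*

*Proof.* Fix a trajectory. For all but countably many $s$, there are arbitrarily small $h>0$ such that $z(s+h)$ lies in the stratum $\mathcal M_i$ of $z(s)$. Let $q_h,\eta_h$ be the averages of the velocity and of the cost over $[s,s+h]$. Since $\mathcal M_i$ is flat, $q_h$ is tangent to it.

For small $h$, every stratum visited during $[s,s+h]$ has $z(s)$ in its closure. The fields are independent of $z$ and the costs are Lipschitz continuous. Hence $(q_h,\eta_h+Ch)\in G(z(s))$, with $C$ independent of $h$. By (H2) there is $\alpha_h\in A_i$ such that
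$$f_i(\alpha_h)=q_h,\qquad \ell_i(z(s),\alpha_h)\le\eta_h+Ch .$$
The segment from $z(s)$ to $z(s+h)$ is thus a trajectory inside $\mathcal M_i$. Sub-optimality along it gives
$$u(z(s))\le e^{-\beta h}u(z(s+h))+h\eta_h+O(h^2).$$
Therefore $D^+\psi(s)\ge0$ along the original trajectory. By Lemma 1, $\psi$ is nondecreasing, and letting $t\to\infty$ in (3) yields $u\le V$. □

## 3. A piecewise affine control system.

The state will consist of a position $x\in\mathbb R$, a clock $c\in\mathbb R^2$ and finitely many registers. The clock runs around a square of size $\rho$, and each turn executes one step of a computation. The position may move, by at most $\rho^2/4$ per turn, when the computation certifies that it is far enough from $E$. To cross $E$, the clock must shrink to the origin and start again.

Throughout, piecewise affine *maps* are continuous and have finitely many pieces, with rational coefficients. We denote by $\bar x$ and $\langle x\rangle$ the projections of $x\in\mathbb R$ on $[-1,2]$ and on $[0,1]$. The vector $[p]_r$ is obtained by projecting each component of $p$ on $[-r,r]$.

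### 3.1. Tests for a compact set.

Consider
$$\theta(x)\doteq\max\{-2,\ 8\min\{x,1-x\}\},\qquad K\doteq\{x\ ;\ \theta^j(x)\in[0,1]\ \text{ for all } j\ge0\}.$$
The set $K$ is a Cantor set of measure zero. For each $n\ge1$ it has $2^{n-1}$ gaps of length $6\cdot8^{-n}$.

**Definition 1.** A **test** of dimension $d$ for a compact set $E\subseteq K$ consists of piecewise affine maps
$$L:\mathbb R\to[-4,4]^d,\qquad S:\mathbb R^d\to[-4,4]^d,\qquad\sigma:\mathbb R^d\to[0,1],$$
such that the functions $\sigma_j(x)\doteq\sigma(S^jL(\bar x))$, $j\ge0$, satisfy:

- **(T1)** If ${\rm dist}(x,E)\le8^{-j}$, then $\sigma_j(x)=0$.
- **(T2)** If ${\rm dist}(x,K)\ge8^{-j}$, then $\sigma_{j+1}(x)=1$.
- **(T3)** Every $x\notin E$ has a neighborhood on which some $\sigma_j$ is identically $1$.

**Example 2.** The maps $L(x)=\bar x$, $S=\theta$, $\sigma(p)=\langle-1-p\rangle$ form a test of dimension $1$ for $E=K$. Indeed, $\theta$ has Lipschitz constant $8$ and maps $K$ into itself. Under the assumption of (T1) we thus have $\theta^j(x)\in[-1,2]$, where $\sigma$ vanishes.

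The untruncated map $8\min\{x,1-x\}$ multiplies the distance from $K$ by exactly $8$. Under the assumption of (T2), its $j$-th iterate at $\bar x$ lies outside $]-1,2[$, so that $\theta^{j+1}(\bar x)=-2$. Finally, (T3) follows from (T2).

Fix a test. We supplement the variable $p\in\mathbb R^d$ with a timer $\tau$, an input $\xi$ and a command $k$, all scalar. Let $r(k)$ equal $1$ outside $]1,4[$ and interpolate linearly the values
$$r(1)=1,\qquad r(2)=\tfrac12,\qquad r(3)=2,\qquad r(4)=1.$$
Define $\Phi(p,\tau,\xi,k)\doteq(p',\tau',r(k))$ by
$$p'=[S(p)]_{4(2-k)^+}+[L(\xi)]_{4(k-3)^+},\qquad \tau'=\min\{2,\ 3\tau^++2k^+,\ 2(5-k)^+\}, \tag{4}$$
and set
$$\gamma(p,\tau,\xi,k)\doteq\min\{\sigma(p),\ 2(1-\tau)^+\}.$$
Both maps are piecewise affine, with $|\Phi|_\infty\le4$ and $0\le\gamma\le1$. The commands $k=0,2,3,5$ will respectively mean: apply $S$, halve the clock, double the clock, and load the input.

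### 3.2. The dynamics.

Let $N=2d+8$ and write
$$z=(x,y),\qquad y=(c,w,v)\in\mathbb R^2\times\mathbb R^{d+3}\times\mathbb R^{d+2},\qquad v=(v',v'')\in\mathbb R^{d+1}\times\mathbb R.$$
We set $\rho\doteq|c_1|+|c_2|$ and call $\Gamma\doteq\{y=0\}$ the *axis*. Let $R_w(c)$ and $R_v(c)$ be linear on each closed quadrant, with the following values.

| $c$ | $(1,0)$ | $(0,1)$ | $(-1,0)$ | $(0,-1)$ |
|---|---|---|---|---|
| $R_w$ | 19 | 20 | 41 | 13 |
| $R_v$ | 13 | 5 | 11 | 12 |

Define
$$Q\doteq\{z\ ;\ |w|_\infty\le R_w(c),\ |v|_\infty\le R_v(c)\},\qquad Q_0\doteq\mathbb R^N\setminus Q .$$
For $j=1,\dots,4$, let $Q_j$ be the set of interior points of $Q$ with $c$ in the $j$-th open quadrant. The complement $\Sigma$ of the five open regions $Q_0,\dots,Q_4$ contains $\Gamma=Q\cap\{c=0\}$.

Let ${\rm sgn}$ act componentwise, with ${\rm sgn}\,0=0$. Let $\zeta(s)$ equal $1,0,-\frac12$ for $s>0$, $s=0$, $s<0$. For a control $(a,b)\in[0,5]\times[-1,1]$, we define a field $g(z,a,b)$ outside $\Sigma$ as follows. All components not listed are zero.
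$$
\begin{array}{lll}
Q_0:&\dot w=-{\rm sgn}\,w,&\dot v=-{\rm sgn}\,v,\\[2pt]
Q_1:&\dot c=(-1,1),&\dot v=60\,{\rm sgn}\big(\rho\,\Phi(w/\rho)-v\big),\qquad \dot x=\frac b4\,\rho\,\gamma(w/\rho),\\[2pt]
Q_2:&\dot c=(-1-\zeta(v''-\rho),\,-1),&\\[2pt]
Q_3:&\dot c=(1,-1),&\dot w=60\,{\rm sgn}\big((v',0,0)-w\big),\\[2pt]
Q_4:&\dot c=(1,1),&\dot w=\big(0,\ \min\{\rho,1\},\ \bar x,\ a\big).
\end{array} \tag{5}
$$
In the last line $0\in\mathbb R^d$. Notice that $\rho$ changes only in $Q_2$, where $\dot\rho=\zeta(v''-\rho)$. The velocity sets are
$$F(z)\doteq\{\lambda\, g(z,a,b)\ ;\ (\lambda,a,b)\in[0,1]\times[0,5]\times[-1,1]\}\quad(z\notin\Sigma),\qquad F(z)\doteq\{0\}\quad(z\in\Sigma). \tag{6}$$
We use the cost of Example 1.

One property of the constants will be needed repeatedly. Suppose that a constraint $|w_i|\le R_w(c)$ or $|v_i|\le R_v(c)$ is active at a point of $Q\setminus\Gamma$. Near that point, in each of the five regions, the corresponding inequality
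$$\frac d{dt}\big(|w_i|-R_w(c)\big)\le-\frac12\qquad\text{or}\qquad\frac d{dt}\big(|v_i|-R_v(c)\big)\le-\frac12 \tag{7}$$
holds along $g$. Indeed, upper bounds for these derivatives in $Q_0,\dots,Q_4$ are
$$-1,\ -1,\ -\tfrac12,\ -32,\ -1\quad\text{for } w_i,\qquad\qquad -1,\ -52,\ -\tfrac12,\ -1,\ -1\quad\text{for } v_i .$$
The entries $-52$ and $-32$ use the inequalities $4\rho<R_v$ on the first closed quadrant and $R_v<R_w$ on the third, for $c\neq0$.

**Proposition 1.** *For a suitable polyhedral stratification, (6) is a piecewise affine system and its minimum time problem satisfies (H1), (H2). All coefficients are rational and can be computed from the test.*

*Proof.* **1.** (The strata). Subdivide each open region according to the signs, in $\{-,0,+\}$, of the arguments of ${\rm sgn}$ and $\zeta$ in (5). Subdivide $Q_1$ also by hyperplanes in the variables $(\rho,w)$, chosen so that $\rho\Phi(w/\rho)$ and $\rho\gamma(w/\rho)$ are linear on each cell. Subdivide $Q_4$ by $x=-1$, $x=2$ and $\rho=1$.

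Within each region, the closure of a piece is a union of pieces. For $Q_1$, this is seen by taking $v-\rho\Phi(w/\rho)$ as a new variable. On each piece, $g$ is affine in $z$ and tangent to the piece.

Next, take a finite hyperplane arrangement which contains the coordinate hyperplanes and all hyperplanes needed to describe $Q$ and the above pieces. Partition the closed set $\Sigma$ into the relatively open cells of this arrangement. We obtain a polyhedral stratification in which the origin is a stratum and $\Gamma$ is a union of strata. Hypothesis (H1) holds, and the construction involves only rational linear algebra.

**2.** (Hypothesis (H2) outside $\Sigma$). The cost equals $1$ near every $z\ne0$ and vanishes at the origin. It therefore suffices to check (H2) for the velocities.

At $z\notin\Sigma$, a velocity in $G(z)$ has the form $\lambda\tilde g$. Here $\tilde g$ is given by (5), except that each ${\rm sgn}\,0$ may be replaced by a number in $[-1,1]$, and $\zeta(0)$ by a number in $[-\frac12,1]$. The corresponding argument vanishes on the whole stratum. Its derivative along $\lambda\tilde g$ is a nonzero constant times $\lambda$ times the chosen number. Tangency forces this product to vanish, so $\lambda\tilde g\in F(z)$.

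**3.** (Hypothesis (H2) on $\Sigma$). Let $q$ be a tangent velocity in $G(z)$. It is a convex combination of $0$ and of limit values of $g$. We show that $q=0$.

If $z\in\Gamma$, the $x$-component of $q$ vanishes because $|\dot x|\le\rho/4$. The other components vanish by tangency.

If $c\neq0$ and $c_j=0$, the fields of the two adjacent quadrants have $\dot c_j\neq0$, with the same sign. Hence only values of $g$ coming from $Q_0$ can have positive weight. Such values exist only if a constraint is active at $z$. They fix $c$ and strictly decrease the modulus of the active component, so tangency excludes them too.

In the remaining case, $c_1c_2\ne0$ and some constraint is active on the whole stratum. Then $q=0$ by (7). □

### 3.3. The trajectories.

An *arc* is a trajectory such that $z(t)\notin\Sigma$ and $\dot z=g(z,a,b)$ for a.e. $t$. Taking $\int\lambda\,\mathbf 1_{\{z\notin\Sigma\}}\,dt$ as a new time turns any trajectory into an arc with the same path and no greater duration. In particular, time-optimal trajectories are arcs until they reach the origin. An *excursion* is a trajectory on an interval $[s,t]$ which starts on $\Gamma$ and avoids $\Gamma$ on $]s,t[$.

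**Lemma 2.** *An initial point $(x,y)\notin\Gamma$ and a measurable control $(a,b)$ determine a unique arc, up to its first visit to $\Gamma$. On compact intervals before this visit, the arc depends continuously on the initial point. It enters $Q$ within time $|y|$. From then on, until it meets $\Gamma$, it runs through $Q_1,\dots,Q_4$ cyclically.*

*Call a cycle one passage through $Q_1,\dots,Q_4$. Let $x_n$, $\rho_n$ and $(p_n,\tau_n,\xi_n,k_n)=w/\rho$ be the values at the start of the $n$-th cycle. Let $(p_n',\tau_n',r_n)$ and $\gamma_n$ be the corresponding values of $\Phi$ and $\gamma$. The cycle lasts $2\rho_n+2\rho_{n+1}$, and*
$$
\begin{aligned}
&\rho_{n+1}=r_n\rho_n,&& x_{n+1}=x_n+\tfrac14\,b_n\gamma_n\rho_n^2,\\
&p_{n+1}=p_n'/r_n,&&\tau_{n+1}=\tau_n'/r_n+\min\{\rho_{n+1},1\},\\
&\xi_{n+1}=\bar x_{n+1},&& k_{n+1}=a_n .
\end{aligned} \tag{8}
$$
*Here $b_n$ is the average of $b$ while in $Q_1$, and $a_n$ is the average of $a$ while in $Q_4$.*

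*Proof.* In each region, (5) is solved explicitly and uniquely. Indeed, a variable governed by ${\rm sgn}$ or $\zeta$ moves at constant speed toward a fixed target, and then stays there. By (7), an arc at a point of $\partial Q\setminus\Gamma$ enters the interior of $Q$ at once, and cannot return to $\partial Q\setminus\Gamma$. The walls between quadrants are crossed transversally. An arc is thus a concatenation of explicit continuous flows, whose transition times depend continuously on the initial point.

The passage through $Q_1$ lasts $\rho_n$. Each $v_i$ starts within $(13+4)\rho_n$ of its target, and therefore reaches it. The passage through $Q_2$ also lasts $\rho_n$, which is enough for $\rho$ to reach $v''=r_n\rho_n\in[\rho_n/2,2\rho_n]$.

The passage through $Q_3$ lasts $\rho_{n+1}$. Each $w_i$ starts within $(41+11)\rho_{n+1}$ of its target, so at the end $w=\rho_n(p_n',\tau_n',0,0)$. Integrating the last line of (5) over a time $\rho_{n+1}$ gives (8). □

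We now show that an excursion cannot make progress across $E$. From here on, $C$ denotes various constants that depend only on $d$.

**Lemma 3.** *Let $\mu$ be a finite positive measure on $E$ without atoms. Put $m(x)\doteq\mu(]-\infty,x])$, and let $\omega$ be the modulus of continuity of $m$. If a trajectory avoids $\Gamma$ on $[0,t[$ and $|y(0)|\le1$, then*
$$|m(x(t))-m(x(0))|\le\omega(C|y(0)|). \tag{9}$$
*In particular, $m(x(\cdot))$ is constant along every excursion.*

*Proof.* We may consider an arc, completing its last cycle if necessary. Number its complete cycles $0,1,2,\dots$

**1.** (Live cycles). Call the $n$-th cycle *live* if $\tau_n<1$. Only in live cycles can $x$ move. If $k_n\in[1,4]$, then $\tau_n'=2$ and hence $\tau_{n+1}>1$. Suppose now that cycle $n+1$ is live, with $n\ge1$. By (4) and (8) we have $\rho_{n+1}=\rho_n<1$, and one of two cases holds:

(i) $k_n<1$, $\quad p_{n+1}=S(p_n)$, $\quad\tau_{n+1}\ge3\tau_n$, and cycle $n$ is live;

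(ii) $k_n>4$, $\quad p_{n+1}=L(\bar x_n)$, $\quad\tau_{n+1}\ge\rho_n$.

**2.** (The initial contents of the registers). Let $n^*\ge1$ be maximal such that the cycles $2,\dots,n^*$ are all live and arise by case (i). If $n^*\ge2$, then $3^{n^*-1}\rho_1\le\tau_{n^*}<1$. Thus $n^*$ is finite, and
$$n^*\rho_1^2\le\max\{\rho_1,\rho_1^2\}.$$
Up to the end of cycle $n^*$, the clock has size at most $C|y(0)|$. Hence, up to that time, $|x-x(0)|\le C|y(0)|$.

**3.** (Later cycles). Suppose that $x$ moves during a cycle $n>n^*$. Going backward through case (i), we arrive at a transition $i\to i+1$ of type (ii), with $i\ge1$. Put $j=n-i-1$. The cycles $i,\dots,n$ all start with the same value $\rho$, and
$$p_n=S^jL(\bar x_i),\qquad 3^j\rho\le\tau_n<1 .$$
Since $\sigma_j(x_i)=\sigma(p_n)>0$, property (T1) gives ${\rm dist}(x_i,E)>8^{-j}$. On the other hand, throughout these $j+2$ cycles,
$$|x-x_i|\le\frac{j+2}4\,\rho^2<\frac{j+2}4\,9^{-j}\le8^{-j}.$$
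For the last inequality, note that $(j+2)(8/9)^j$ is largest at $j=6$, where it is less than $4$.

Hence, in each cycle after $n^*$, either $x$ is constant or it stays outside $E$. In both cases $m(x)$ is constant. This proves (9).

For an excursion starting at time $s$, apply (9) from time $s+\varepsilon$ and let $\varepsilon\to0$. □

Infinitely many excursions together can nevertheless cross $E$ in finite time.

**Lemma 4.** *(a) Every point $(x,y)$ can be steered to $(x,0)$ in time at most $C|y|$, without meeting $\Gamma$ earlier.*

*(b) Let $\delta=|x-x'|>0$, and let $\sigma_j\equiv1$ on the segment between $x$ and $x'$. Then $(x,0)$ can be steered to $(x',0)$ by one excursion, with countably many switching times, in time at most*
$$C(j+1)\big(\sqrt\delta+3^j\delta\big).$$

*(c) Any $(x,0)$ can be steered to any $(x',0)$ in time at most $\Omega(|x-x'|)$, where $\Omega$ is finite and $\Omega(\delta)\to0$ as $\delta\to0$.*

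*Proof.* **1.** For (a), take $a\equiv2$ and $b\equiv0$. If $c=0$, the arc goes to $\Gamma$ through $Q_0$. Otherwise $k_n=2$ for $n\ge1$, so $\rho$ is halved in each of these cycles. Their durations form a geometric series, and $|y|\le C\rho$ on $Q$.

**2.** For (b), put $\rho=\min\{\sqrt\delta,3^{-j-1}\}$. With $b=0$, the values
$$\rho_n=2^n\rho,\qquad (p_n,\tau_n,\xi_n)=(0,\,1+\rho_n,\,\bar x)\quad(n\le0),\qquad k_n=3\quad(n<0)$$
satisfy (8). Together with $v=\rho_{n-1}(0,2,2)$ at the start of cycle $n$, they describe an arc which leaves $(x,0)$ and reaches clock size $\rho$ in time at most $C\rho$. The commands $k_0,k_1,\dots$ can be chosen freely.

Now use blocks of $j+2$ cycles with commands $5,0,\dots,0$, taking $b\ne0$ only in the last cycle of each block. In that cycle,
$$\sigma(p)=1,\qquad \tau=\rho\,(1+3+\dots+3^j)<\tfrac12 .$$
Hence $\gamma=1$, and $x$ can be moved by any amount up to $\rho^2/4$. After $\lceil4\delta/\rho^2\rceil$ blocks we are at $x'$, and we return to $\Gamma$ by repeating the command $2$.

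The total time is at most $C(j+1)(\rho+\delta/\rho)$, which gives the stated bound. Each cycle contains finitely many switching times.

**3.** For (c), cover $\mathbb R\setminus K$ by the sets
$$D_0=\{{\rm dist}(\cdot,K)\ge1\},\qquad D_j=\{8^{-j}\le{\rm dist}(\cdot,K)\le8^{1-j}\}\quad(j\ge1).$$
The set $D_j$ meets only $2^j-1$ bounded gaps of $K$, so it has at most $2^{j+1}$ components. Let $\delta=|x-x'|$. These components cut the segment between $x$ and $x'$ into pieces of length at most $\delta_j$, where $\delta_0=\delta$ and $\delta_j=\min\{\delta,2\cdot8^{1-j}\}$ for $j\ge1$.

By (T2) and (b), each piece is crossed by one excursion. The durations add up to at most
$$\Omega(\delta)\doteq C\sum_{j\ge0}2^j(j+1)\big(\sqrt{\delta_j}+3^j\delta_j\big).$$
For $j\ge1$ the terms are bounded by $C(j+1)\big(2^{-j/2}+(3/4)^j\big)$. Thus $\Omega$ is finite, and $\Omega(0+)=0$ by dominated convergence.

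Order the excursions as the pieces occur from $x$ to $x'$. Start each one at the sum of the durations of its predecessors. These time intervals cover almost all of the total interval, and the velocities on them are uniformly bounded. Integrate the resulting velocity from $(x,0)$. Since $K$ has measure zero, the integral is at the correct point of $\Gamma$ at the start of each excursion. It is therefore an arc, and it ends at $(x',0)$. □

## 4. Viscosity solutions of the minimum time problem.

By Lemma 4, the minimum time $T$ is finite everywhere, and its restriction to $\Gamma$ is continuous. It is lower semicontinuous on $\mathbb R^N$, because limits of trajectories are trajectories.

### 4.1. The solution associated with a measure.

Let $\mu$ and $m$ be as in Lemma 3. Notice that $m(0)=0$. Define
$$T_\mu(z)\doteq\inf\big\{t+T(z(t))+m(x(t))\big\},\qquad u_\mu\doteq1-e^{-T_\mu}. \tag{10}$$
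The infimum runs over trajectories from $z$ that reach $\Gamma$, and $t\ge0$ is the time of the first visit. Thus $T_\mu\ge T_0=T$, and $T_\mu=T+m$ on $\Gamma$. If a trajectory avoids $\Gamma$ on $[0,t]$, concatenation gives
$$T_\mu(z(0))\le t+T_\mu(z(t)). \tag{11}$$

**Proposition 2.** *The function $u_\mu$ is a continuous solution of (1)-(2), with values in $[0,1[$. In particular, $V=u_0$ is continuous.*

*Proof.* **1.** (Continuity at points of $\Gamma$). For $z=(x,y)$ with $|y|\le1$, Lemmas 3 and 4(a) give
$$T(z)+m(x)-\omega(C|y|)\ \le\ T_\mu(z)\ \le\ C|y|+T(x,0)+m(x).$$
The claim follows from the properties of $T$ listed above.

**2.** (Continuity at $z\notin\Gamma$). Consider a trajectory from $z$ that first meets $\Gamma$ at time $t$, and let $\varepsilon>0$. By step 1, there is an open set $U\ni z(t)$ on which $|T_\mu-T_\mu(z(t))|<\varepsilon$. Choose $t'\in\,]t-\varepsilon,t[$, $t'>0$, with $z(t')\in U$. We use this construction twice.

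First, take an arc that is $\varepsilon$-optimal in (10). By Lemma 2, the same control steers all points near $z$ into $U$ at time $t'$, without meeting $\Gamma$. By (11), $T_\mu\le T_\mu(z)+2\varepsilon$ near $z$.

Second, let $z_n\to z$. Take $1/n$-optimal trajectories $z_n(\cdot)$ from $z_n$, and keep them at rest after they meet $\Gamma$. Their hitting times are bounded. Along a subsequence realizing $\liminf T_\mu(z_n)$, they converge uniformly to a trajectory from $z$ which reaches $\Gamma$. Choose $t,U,t'$ for this limit. For large $n$, the trajectory $z_n(\cdot)$ avoids $\Gamma$ on $[0,t']$ and $z_n(t')\in U$. Hence
$$T_\mu(z_n)+\tfrac1n\ \ge\ t'+T_\mu(z_n(t'))\ \ge\ t+T_\mu(z(t))-2\varepsilon\ \ge\ T_\mu(z)-2\varepsilon .$$

**3.** (Lower solution). At the origin $u_\mu=0$ and $\widehat F(0)=\{0\}\times[0,\infty[$, so both (1) and (2) hold there.

Let $z\ne0$ and $q\in F(z)$. A constant control gives a trajectory with initial velocity $q$ which stays in the stratum of $z$ for a short time. It either avoids $\Gamma$ or is stationary, so (11) holds. Equivalently,
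$$u_\mu(z(t))-u_\mu(z)\ge(e^t-1)\,(u_\mu(z)-1).$$
For a test function as in (2), this yields $q\cdot D\varphi(z)\ge u_\mu(z)-1$, as required.

**4.** (Optimal trajectories from the axis). We claim that $m(x(t))\le m(x(0))$ along a time-optimal trajectory starting on $\Gamma$.

Suppose that $m(x(t_1))>m(x(0))$. Choose a level strictly between these two numbers which the monotone function $m$ attains at only one point $x^*$. Since $m(0)=0$, this level is attained by $m(x(\cdot))$ both before and after $t_1$.

From each of these two times, go back to the latest visit to $\Gamma$. By Lemma 3, $m(x(\cdot))$ does not change in doing so. Hence the trajectory passes through $(x^*,0)$ both before and after $t_1$. This contradicts optimality.

**5.** (Upper solution). Let $z\ne0$. For each small $t>0$, there is a trajectory from $z$ such that
$$t+T_\mu(z(t))\le T_\mu(z)+t^2. \tag{12}$$
If $z\notin\Gamma$, take a $t^2$-optimal trajectory in (10). If $z\in\Gamma$, take a time-optimal one. Following it from $z(t)$ to its next visit to $\Gamma$, and using step 4, we get $T_\mu(z(t))\le T(z)-t+m(x(0))$, which implies (12).

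From (12) we obtain
$$u_\mu(z(t))-u_\mu(z)\le t\,(u_\mu(z)-1)+O(t^2).$$
Along a sequence $t\to0$, the quotients $(z(t)-z)/t$ converge to some $q$. By the definition of $G$, we have $(q,1)\in G(z)$. If $u_\mu-\varphi$ has a local minimum at $z$, it follows that $q\cdot D\varphi(z)\le u_\mu(z)-1$. This proves (1). □

### 4.2. The case of a countable set.

**Proposition 3.** *If $E$ is at most countable, every lower solution satisfies $u\le V$.*

*Proof.* Let $x_0\notin E$. By (T3) and Lemma 4(b), any two points $(x,0),(x',0)$ near $(x_0,0)$ are joined, in either direction, by a trajectory with countably many switching times and duration $O(\sqrt{|x-x'|})$. The function (3) is nondecreasing along it. Since $u$ is locally bounded,
$$|u(x,0)-u(x',0)|\le C_{x_0}\sqrt{|x-x'|}\qquad\text{for } x,x'\text{ near } x_0. \tag{13}$$

Now consider (3) along a time-optimal arc from a point $\bar z$. Outside $\Gamma$ the switching times are isolated, so $D^+\psi(s)\ge0$ whenever $z(s)\notin\Gamma$. By the definition of an arc, this covers a.e. $s$.

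Partition the remaining times into the countably many sets
$$\{s\ ;\ z(s)=(e,0)\}\quad(e\in E),\qquad\qquad\{s\ ;\ z(s)\in\Gamma,\ x(s)\notin E\}.$$
With countably many exceptions, each such $s$ is a limit of times $t>s$ in the same set. In sets of the first kind, $u(z(t))=u(z(s))$. In the last set, the bounds $\dot\rho\le1$ and $|\dot x|\le\rho$ give $|x(t)-x(s)|\le(t-s)^2$. Then (13) gives $u(z(t))-u(z(s))=O(t-s)$.

In both cases $D^+\psi(s)>-\infty$, so $\psi$ is nondecreasing by Lemma 1. Since (2) implies $u(0)\le0$, we conclude that
$$u(\bar z)\le e^{-T(\bar z)}u(0)+1-e^{-T(\bar z)}\le V(\bar z).\qquad\square$$

An uncountable compact set carries a nonzero finite measure without atoms. Distinct measures give distinct functions $T+m$ on $\Gamma$. Propositions 2 and 3, together with [10, Theorem 2], therefore yield:

**Corollary 1.** *For the system built from a test for $E$, the value function is the only bounded non-negative solution of (1)-(2) if and only if $E$ is at most countable.*

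## 5. Non-uniqueness and undecidability.

**Theorem 2.** *There is a piecewise affine minimum time problem in $\mathbb R^{10}$, with rational coefficients and satisfying (H1), (H2), with the following properties.*

*(i) The minimum time function is finite and continuous on $\mathbb R^{10}$.*

*(ii) Every finite positive measure $\mu$ without atoms on the Cantor set $K$ determines a continuous solution of (1)-(2), with $V\le u_\mu<1$. Distinct measures determine distinct solutions.*

*(iii) There is a nonempty open set of initial points from which no trajectory with countably many switching times comes within distance $1/2$ of the target.*

*Proof.* Use the test of Example 2, for which $N=10$. Statements (i) and (ii) follow from Propositions 1 and 2.

For (iii), let $\mu$ be the symmetric Cantor probability measure on $K$, so that $m(1/2)=1/2$ and $m(1)=1$. On a neighborhood of the point $(1,0)\in\Gamma$ we have $m(x)-\omega(C|y|)>1/2$. By (9), a trajectory starting there satisfies $m(x(t))>1/2$ up to and including its first visit to $\Gamma$.

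After this visit, $m(x(\cdot))$ is constant on each excursion and on each interval spent in $\Gamma$. It is thus locally constant outside the switching times. If these are countable, this continuous function has countable range and is constant. Hence $x(t)>1/2$ for all $t$. □

Thus (H3) cannot be dropped from the comparison and uniqueness results of [10], even for piecewise affine systems. One could still look for an exact criterion for uniqueness in terms of the coefficients. The last theorem limits what such a criterion can be.

By Kleene's normal form [16, Chapter 16], a set $\mathcal A\subseteq\mathbb N$ is $\Pi^1_1$ exactly when there is a uniformly computable sequence of trees $\mathcal T_n\subseteq\mathbb N^{<\mathbb N}$ such that $n\in\mathcal A$ if and only if $\mathcal T_n$ has no infinite branch. This class contains the halting set, and also sets that are not definable in first order arithmetic.

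**Theorem 3.** *Let $\mathcal A$ be a $\Pi^1_1$ set. There is an algorithm which, given $n$, produces a piecewise affine minimum time problem in $\mathbb R^{18}$ with rational coefficients, satisfying (H1), (H2), and with a finite continuous minimum time function. Its H-J equation has exactly one bounded non-negative solution if and only if $n\in\mathcal A$.*

*In particular, uniqueness in this class cannot be decided by an algorithm, nor characterized by a formula of first order arithmetic in the coefficients.*

*Proof.* **1.** (A machine). Consider a program that reads an infinite binary sequence one digit at a time. It splits the input into blocks
$$0^{j_1}1\,\epsilon_1,\qquad 0^{j_2}1\,\epsilon_2,\qquad\dots\qquad\qquad(\epsilon_i\in\{0,1\}),$$
and halts as soon as $(j_1,\dots,j_i)\notin\mathcal T_n$. Only countably many inputs contain finitely many complete blocks. Any other input is read forever exactly when $(j_1,j_2,\dots)$ is a branch of $\mathcal T_n$, whatever the digits $\epsilon_i$. Hence the set of non-halting inputs is at most countable if and only if $n\in\mathcal A$.

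By Minsky's step-by-step simulation [15, Chapter 14], the working memory of this program can be effectively replaced by two counters, initially zero. We obtain a machine with states $0,\dots,\nu$, where $0$ is the initial state and $\nu\ge1$ is the halting state. An instruction increments a counter, or tests it and decrements it if nonzero, or reads one digit and branches on it.

Identify $x\in K$ with the sequence whose $j$-th digit is $0$ if $\theta^j(x)\le1/8$, and $1$ if $\theta^j(x)\ge7/8$. This is a homeomorphism onto $\{0,1\}^{\mathbb N}$. The non-halting inputs then form a compact set $E\subseteq K$.

**2.** (A piecewise affine map). Represent the unread input $x$, the state $s$ and the counters $j_1,j_2$ by the point $(x,\,s/\nu,\,2^{-j_1},\,2^{-j_2})$. Consider the disjoint compact boxes
$$B=I\times\{s/\nu\}\times J_1\times J_2,\qquad I\in\big\{[-1,\tfrac14],\,[\tfrac34,2]\big\},\qquad J_1,J_2\in\big\{[0,\tfrac12],\,\{1\}\big\}.$$
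A box determines the state, the next digit and the outcome of the zero tests. On it, one instruction is executed by a piecewise affine map $S_B:\mathbb R^4\to\mathbb R^4$. This map changes the state, and either halves or doubles a counter coordinate, applies $\theta$ to the input, or does nothing else. In the halting state we take the identity.

Choose an integer $\kappa$ so large that the $1/\kappa$-neighborhoods of the boxes, in the sup norm, are disjoint. The map
$$\widetilde S\doteq\sum_B\,[S_B]_{4(1-\kappa\,{\rm dist}_\infty(\cdot,B))^+}$$
is piecewise affine, takes values in $[-4,4]^4$, and agrees with $S_B$ on $B$.

**3.** (A test for $E$). With $d=5$, define
$$L(x)=(\bar x,\bar x,0,1,1),\qquad S(p)=\big(\theta(p_1),\ \widetilde S(p_2,\dots,p_5)\big),$$
$$\sigma(p)=\max\big\{\langle-1-p_1\rangle,\ \langle\nu p_3-\nu+1\rangle\big\}.$$
Property (T2) follows from the first coordinate, as in Example 2.

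Let $e\in K$ and $|x-e|\le8^{-j}$. For $i<j$ we have $|\theta^i(x)-\theta^i(e)|\le1/8$. By induction, the first $j$ applications of $\widetilde S$ use the same boxes for $x$ as for $e$, and lead to the same machine state. Moreover $\theta^j(x)\ge-1$.

Therefore $\sigma_j(x)=1$ if the machine halts on $e$ within $j$ steps, and $\sigma_j(x)=0$ otherwise. Taking $e\in E$ gives (T1). Taking $e\in K\setminus E$ gives (T3) at $e$. At points outside $K$, (T3) follows from (T2).

**4.** (Conclusion). The test is computable from $n$. By Proposition 1, so is the associated problem, which has dimension $2\cdot5+8=18$. Its minimum time function is finite and continuous by Proposition 2. By Corollary 1 and step 1, uniqueness holds if and only if $n\in\mathcal A$. □

**Remark 1.** These examples are consistent with [10]. If $u_\mu$ were locally Hölder continuous of exponent $1/2$ on $\Gamma$, then (13) would hold at every point. The proof of Proposition 3 would then give $u_\mu\le V$, that is, $\mu=0$.

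**Remark 2.** We do not claim that the dimensions $10$ and $18$ are minimal. The computation is stored in the directions normal to $\Gamma$, so the construction needs a stratum of high codimension. It does not settle the case of affine dynamics on two half spaces separated by a single hyperplane.
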